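# What KernelSHAP Estimates: Exact Bias and a Sharp Error Law for Regression-Based Shapley Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

KernelSHAP is commonly treated as an almost unbiased estimator of Shapley values. Its guarantees, however, are upper bounds that begin at about $d\log^2 d$ model evaluations for $d$ features, far above the usual budget. We determine what KernelSHAP and related regression estimators compute. First, we give an exact formula for their mean, valid in every dimension and for every sampling scheme that treats the features symmetrically. Second, for sampling with replacement, we find their mean squared error up to a factor $1+o(1)$, uniformly over all games and all budgets $m\ge(1+c)d$. These results reveal a phase transition. When $m=o(d\log d)$, the KernelSHAP attributions of a model with a fixed number of relevant features converge to the average of the include-one and leave-one-out scores, which can rank the features differently from the Shapley values. Reweighting the samples can remove this bias above $\tfrac12 d\log d$ samples and cannot below. Leverage score sampling has no such transition. Finally, we show that leverage scores beat kernel weights on every non-additive tree ensemble of bounded depth once $d$ and $m/d$ are large, while the order can reverse by a nearly linear factor on mean pooling.

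## 1 Introduction

A Shapley explanation can be trusted only if the reported numbers are close to Shapley values. Fix a model with $d$ features and an input, and let $v(S)$ be the output when only the features in $S\subseteq[d]$ are present. The Shapley value of feature $i$ in the game $v$ is

$$
\phi_i^*=\sum_{S\subseteq[d]\setminus\{i\}}\frac{|S|!\,(d-|S|-1)!}{d!}\big(v(S\cup\{i\})-v(S)\big).
$$

This vector solves a weighted least squares problem with one row per coalition [CGKR88]. KernelSHAP [LL17] and LeverageSHAP [MW25a] sample $m$ rows and solve the smaller problem.

Chen et al. [Che+25] placed these methods in a single family and proved guarantees for all of its members. Their bound applies once $m\gtrsim d\log^2d$ for KernelSHAP and $m\gtrsim d\log d$ for LeverageSHAP. The default budget in the `shap` library is $2d+2048$. This leaves a basic question open: *at the budgets available in high dimensions, what do these estimators estimate, and how large is their error?*

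### 1.1 Regression Estimators and Their Guarantees

**Bias and Variance of KernelSHAP.** Covert and Lee [CL21] left open whether KernelSHAP is unbiased, and found its bias negligible in experiments. For fixed $d$ and $m\to\infty$, it is consistent and asymptotically normal [WF20, MW25b]. The closest result to ours is that of Liu et al. [LLZT26]. For bounded games with a nondegenerate leading variance, they justify the classical first-order error formula when $m\gtrsim d\log^4d$ for KernelSHAP and $m\gtrsim d\log^2d$ for LeverageSHAP. Sharper bounds are known for unbiased estimators that do not solve a regression [LYL26].

**Bias of Sketched Regression.** Niu et al. [NLLM25] describe the expected inverse of a row-sampled Gram matrix by a fixed-point equation and derive corrected row weights. The bias of subsampled least squares is studied in [NGDL26]. Our equation (2.3) and our corrected weights are specializations of those in [NLLM25]. The guarantee there assumes the sample size needed for a subspace embedding by matrix concentration, which for kernel sampling is again $d\log^2 d$. The transition we find lies below that range.

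### 1.2 Our Contribution

- **Exact Mean:** Every symmetric regression estimator is unbiased for an explicit mixture of values, one for each coalition size. The weight of a size is its expected leverage *within the sample* (Theorem 2.1).
- **Sharp Error Law:** For the whole sampling family of [Che+25], we determine the mean squared error up to a factor $1+o(1)$ at every $m\ge(1+c)d$. No assumption is made on the game. The variance term can be estimated without further model evaluations (Theorem 2.3).
- **A Phase Transition:** We identify the limit of KernelSHAP below, at and above the scale $d\log d$, and find the threshold for repairing it by reweighting (Section 3.1).
- **Choice of Distribution:** Chen et al. ask whether kernel or modified $\ell_2$ sampling improves on leverage scores for models used in practice. For kernel sampling on bounded-depth tree ensembles, the answer is no. On mean pooling, both can (Section 3.2).

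## 2 An Exact Description of Regression Estimators

Let $d\ge4$, $n=d-1$ and $H=\sum_{j=1}^n1/j$. A *coalition* is a nonempty proper subset $S\subset[d]$. We write $s=|S|$, $\bar s=\min(s,d-s)$, $t_s=s(d-s)$ and $p_s=s/d$. Let $z_S$ be the indicator vector of $S$, and let $\mathbb E_s$ denote the average over coalitions of size $s$.

Following [Che+25], let the columns of $Q\in\mathbb R^{d\times n}$ be an orthonormal basis of $\mathbf 1^\perp$, put $\alpha=(v([d])-v(\emptyset))/d$, and fix any $\lambda\in\mathbb R$. Define

$$
x_S=\sqrt{d/t_s}\;Q^\top z_S,\qquad y_S=\sqrt{d/t_s}\,\big(v(S)-v(\emptyset)-\lambda s\big).
$$

Then $\|x_S\|=1$, $\mathbb E_s[x_S]=0$ and $\mathbb E_s[x_Sx_S^\top]=I/n$. Dividing $x_S$ and $y_S$ by $\binom ds^{1/2}$ gives the rows of $U$ and the entries of $b_\lambda$ in [Che+25].

Given random weights $W_S\ge0$, which vanish on coalitions that were not sampled, the regression estimator is

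$$
G=\sum_SW_Sx_Sx_S^\top,\qquad \hat\beta=G^+\sum_SW_Sy_Sx_S,\qquad \hat\phi=Q\hat\beta+\alpha\mathbf 1. \tag{2.1}
$$

Each size $s$ defines a value of its own. Put $\beta_s=n\,\mathbb E_s[y_Sx_S]$ and $\phi^{(s)}=Q\beta_s+\alpha\mathbf 1$. A uniform coalition of size $s$ contains $i$ but not $j$ with probability $t_s/(dn)$, so

$$
\phi^{(s)}_i-\phi^{(s)}_j=\mathbb E\big[v(T\cup\{i\})-v(T\cup\{j\})\big], \tag{2.2}
$$

where $T$ is a uniform $(s-1)$-subset of $[d]\setminus\{i,j\}$. For $\pi\in\mathbb R^n$, let

$$
\beta^\pi=\sum_s\pi_s\beta_s,\qquad \phi^\pi=Q\beta^\pi+\alpha\mathbf 1 .
$$

For probability vectors $\pi$, these are the least square values of [RVZ98]. The Shapley value is the uniform mixture $\pi_s=1/n$ [Che+25, Theorem 2.1]. We denote the optimal residual of the full regression by

$$
\mathcal R=\min_\beta\sum_s\mathbb E_s(y_S-x_S^\top\beta)^2 .
$$

This is $\|P_Ub_\lambda\|^2$ in the notation of [Che+25].

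### 2.1 The Mean of Any Symmetric Scheme

Call a scheme *symmetric* if the weights $(W_S)$ take finitely many values, do not depend on the game, and have a joint law that is invariant under relabeling the features. This includes sampling with or without replacement, paired sampling, and schemes that enumerate some sizes and sample the others. Conditioning on the invertibility of $G$ preserves symmetry.

**Theorem 2.1 (Exact mean).** *For a symmetric scheme, let $\ell_S=W_Sx_S^\top G^+x_S$ be the in-sample leverage of $S$. For every game and every $\lambda$,*

$$
\mathbb E[\hat\phi]=\phi^{\hat\pi},\qquad\text{where}\quad \hat\pi_s=\frac1n\,\mathbb E\sum_{|S|=s}\ell_S .
$$

*In particular, the scheme is unbiased for all games if and only if every size carries expected total leverage exactly one.*

The form of linear symmetric values is classical [RVZ98, HJS07]. The content of the theorem is the identification of the coefficients.

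Since $\ell_S\le1$, unbiasedness requires on average at least one coalition of every size. KernelSHAP draws size $s$ with probability $q_s^{\rm ker}=d/(2Ht_s)$, which is about $2/(d\log d)$ near $s=d/2$. The resulting bias is visible with three relevant features.

**Corollary 2.2.** *Let $v(S)=\mathbb 1\{\{1,2,3\}\subseteq S\}$, so that $\phi_1^*=1/3$. Consider a symmetric scheme whose law is also invariant under complementation, with $G$ invertible almost surely. If the expected number of sampled coalitions of each size $s$ is at most $mq_s^{\rm ker}$, then*

$$
\mathbb E[\hat\phi_1]\ge\frac12-\frac{m}{2(d-2)H}.
$$

### 2.2 Sampling Schemes and Effective Weights

We now draw $S_1,\dots,S_m$ independently. Each has size $s$ with probability $q_s\propto t_s^{-\tau}$, where $\tau\in[0,1]$, and is uniform given its size. The choices $\tau=0,\tfrac12,1$ are leverage score, modified $\ell_2$ and kernel sampling.

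Each draw of size $s$ adds $w_s$ to the weight of its coalition. Fix $c\in(0,1]$. We consider two weightings.

1. **Standard Weights.** Assume $m\ge(1+c)n$ and take $w_s=\theta/q_s$. The estimator does not depend on $\theta>0$, so we choose it as the unique solution of
$$
m\sum_s\frac{\theta q_s}{\theta+q_s}=n. \tag{2.3}
$$
This is the regression estimator of [Che+25]. With $\lambda=\alpha$, we call it KernelSHAP when $\tau=1$ and LeverageSHAP when $\tau=0$.

2. **Corrected Weights.** Assume $m\min_sq_s\ge1+c$ and take $w_s=1/(mq_s-1)$, as in [NLLM25].

In both cases, define

$$
h_s=\frac{w_s}{1+w_s},\qquad \pi_s=\frac{mq_sh_s}{n},\qquad \delta=1-\sum_s\pi_sh_s,\qquad \nu=\sum_s\frac{\pi_sh_s}{\bar s}.
$$

The number $h_s$ predicts the in-sample leverage of one draw, and the probability vector $\pi$ predicts $\hat\pi$. None of these quantities depends on the game. The game enters the variance through

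$$
r_S=y_S-x_S^\top\beta^\pi,\qquad \sigma_s^2=\mathbb E_s[r_S^2],\qquad V=\frac n\delta\sum_s\pi_sh_s\sigma_s^2 .
$$

### 2.3 The Error Law

Let $G_{-j}$ and $\hat\beta_{-j}$ be computed without the $j$-th draw. Let $\mathcal E$ be the event that $G_{-j}\succeq I/d$ for every $j$. It can be checked before the model is evaluated. Finally, set

$$
\hat V=\sum_{j=1}^m h_{|S_j|}^2\big(y_{S_j}-x_{S_j}^\top\hat\beta_{-j}\big)^2 .
$$

**Theorem 2.3 (Error law).** *There is a constant $C$, depending only on $c$, such that the following holds for $d\ge C$, every $\tau\in[0,1]$, and either weighting. Put $\epsilon=\sqrt\nu\,\log^Cd$. Then $\mathbb P(\mathcal E)\ge1-m^{-10}$, and for every game and every $\lambda$:*

$$
\begin{aligned}
&\text{(a)}\quad \big\|\mathbb E[\hat\phi\mid\mathcal E]-\phi^\pi\big\|\le\epsilon\sqrt V;\\
&\text{(b)}\quad \mathbb E\big[\|\hat\phi-\phi^*\|^2\mid\mathcal E\big]=(1\pm\epsilon)\big(\|\phi^\pi-\phi^*\|^2+V\big);\\
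&\text{(c)}\quad \mathbb E\big[(\hat\phi_i-\phi_i^\pi)^2\mid\mathcal E\big]\le\epsilon^2\big(V+\max_S\bar s\,r_S^2\big)\quad\text{for every }i;\\
&\text{(d)}\quad \mathbb E[\hat V\mid\mathcal E]=(1\pm\epsilon)V.
\end{aligned}
$$

*Moreover $\nu\le Cd^{-c/6}\log d$, so $\epsilon\to0$ as $d\to\infty$, uniformly in $m$ and $\tau$. If $\tau=0$, or $m\ge2nH$, or the weights are corrected, then $\nu\le C(\log^2d)/m$.*

We write $\mathrm{MSE}$ for the left side of (b). For leverage score sampling, $h_s=n/m$ and $\pi$ is uniform, so

$$
\mathrm{MSE}=\big(1\pm\tilde O(m^{-1/2})\big)\,\frac{n}{m-n}\,\mathcal R\qquad\text{for every game.} \tag{2.4}
$$

Here $\tilde O$ hides powers of $\log d$. Corrected weights make $\pi$ uniform for every $\tau$, and give

$$
V=\frac{\sum_s\sigma_s^2/q_s}{m-\frac1n\sum_s1/q_s}. \tag{2.5}
$$

The numerator is the parameter $\gamma(P_Ub_\lambda)$ in the upper bound of [Che+25].

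**Note:** Paired sampling is also covered. Since $x_{S^c}=-x_S$, adding every complement with $\lambda=\alpha$ is the same as running the unpaired estimator on the odd part $(v(S)-v(S^c))/2$; see also [Fum+26]. That game has the same $\phi^*$ and $\phi^\pi$. Theorem 2.3 applies to it, with $m$ counting pairs.

## 3 Consequences

Throughout this section $\lambda=\alpha$. The proofs are in Appendix B.

### 3.1 KernelSHAP in High Dimensions

For KernelSHAP, putting $\vartheta=1/(2dH\theta)$ gives

$$
\pi_s=\frac{m}{2dHn}\cdot\frac{1}{\vartheta+p_s(1-p_s)}. \tag{3.1}
$$

These weights are close to uniform only when $m\gg d\log d$.

To see the effect on attributions, fix a game on $k$ features and add $d-k$ irrelevant ones. Let $f$ be its multilinear extension and put $D_i(p)=\partial_if(p,\dots,p)$. Then $\phi_i^*=\int_0^1D_i(p)\,dp$ [Owe72].

**Theorem 3.1 (Phase transition).** *Fix such a game and $i\le k$. Run KernelSHAP with $d\to\infty$, $m\ge(1+c)n$ and $m/(d\log d)\to\mu$.*

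1. *If $\mu=0$, then in probability*
$$
\hat\phi_i\to\tfrac12\big(v(\{i\})-v(\emptyset)\big)+\tfrac12\big(v([d])-v([d]\setminus\{i\})\big).
$$

2. *If $0<\mu<\infty$, then in probability*
$$
\hat\phi_i\to\frac\mu2\int_0^1\frac{D_i(p)\,dp}{\vartheta_\mu+p(1-p)},\qquad\text{where }\vartheta_\mu>0\text{ solves}\quad\frac\mu2\int_0^1\frac{dp}{\vartheta_\mu+p(1-p)}=1 .
$$

3. *If $\mu=\infty$, then given $\mathcal E$ the standard deviation of $\hat\phi_i$ is $\tilde O(m^{-1/2})$, and*
$$
\mathbb E[\hat\phi_i\mid\mathcal E]-\phi_i^*=\frac{2d\log d}{m}\left(\int_0^1\Big(\frac16-p(1-p)\Big)D_i(p)\,dp+o(1)\right).
$$

*In all three regimes, LeverageSHAP satisfies $\mathbb E[(\hat\phi_i-\phi_i^*)^2\mid\mathcal E]=\tilde O(1/m)$.*

For example, take

$$
v(S)=\mathbb 1\{\{1,2,3\}\subseteq S\}+0.4\cdot\mathbb 1\{4\in S\}.
$$

The first four Shapley values are $(\frac13,\frac13,\frac13,0.4)$. In the first regime, KernelSHAP converges to $(\frac12,\frac12,\frac12,0.4)$. It ranks the most important feature fourth, and independent runs agree on that rank.

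In the third regime, the bias of $\hat\phi_1$ is asymptotic to $d\log d/(90m)$. It dominates the standard deviation until $m$ reaches $d^2$, up to logarithmic factors. Throughout that range, an interval of a fixed number of standard deviations around $\hat\phi_1$ has coverage tending to zero. Total squared error can hide this, because the variance is spread over all $d$ coordinates while the bias sits on the relevant ones.

**Corollary 3.2 (Threshold for debiasing).** *Use kernel sampling, fix $c\in(0,1)$, and let $d$ be large.*

1. *If $m\ge(1+c)dH/2$, corrected weights give $\|\mathbb E[\hat\phi\mid\mathcal E]-\phi^*\|\le\tilde O(m^{-1/2})\sqrt{\mathcal R}$ for every game.*
2. *If $m\le(1-c)dH/2$, then for every symmetric weighting of the sampled coalitions there is a game with $\mathcal R\le1$ and $\|\mathbb E\hat\phi-\phi^*\|\ge c'$. Here $c'>0$ depends only on $c$.*

### 3.2 Comparison Across Distributions

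A game has *order at most $k$* if its multilinear extension has degree at most $k$. This holds for any sum of depth-$k$ trees when absent features are replaced by a baseline, or averaged over baselines.

**Theorem 3.3 (Bounded order).** *There are absolute constants $C_0,c_0>0$ such that, for every game of order at most $k$ with $d\ge C_0k^2$ and $m\ge2n$,*

$$
\mathrm{MSE}_{\tau=1}\ \ge\ \frac{c_0}{k^2}\,\min\Big(\frac md,\ \log d\Big)\,\mathrm{MSE}_{\tau=0},
$$

*where both estimators use standard weights.*

Normalizing by the number of features present changes the answer. Consider a mean-pooling layer with a linear readout, equivalently a uniform attention head, in which absent tokens are dropped.

**Proposition 3.4 (Mean pooling).** *Let $v(S)=|S|^{-1}\sum_{i\in S}\xi_i$ and $v(\emptyset)=0$. Put $\bar\xi=\frac1d\sum_i\xi_i$ and $\varsigma^2=\frac1n\sum_i(\xi_i-\bar\xi)^2$. For large $d$, $m\ge2nH$ and standard weights, the following holds up to absolute constant factors.*

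| Sampling | $m\cdot\mathrm{MSE}$ |
|---|---|
| Leverage scores | $\bar\xi^2\,d\log d+\varsigma^2\,d$ |
| Modified $\ell_2$ | $\bar\xi^2\,d+\varsigma^2\sqrt d$ |
| Kernel weights | $\bar\xi^2\,d\log d+\varsigma^2\log^3d$ |

Thus modified $\ell_2$ sampling beats leverage scores by a factor $\Omega(\log d)$ on every nonzero game of this form. When $\bar\xi^2=O(\varsigma^2/d)$, as is typical for independent centered scores, kernel weights beat leverage scores by a factor $\Theta(d/\log^3d)$.

## 4 Discussion

A sampled regression weights coalition sizes by their leverage in the sample. One row has leverage at most one, however large its importance weight. Importance weighting therefore cannot compensate for rarely drawn sizes, and the sampling distribution affects the target of the estimator as well as its variance.

**Limitations.** Theorem 2.1 holds in every dimension and covers sampling without replacement. Theorem 2.3 is proved only for sampling with replacement and is conditional on $\mathcal E$. We have not optimized its constants or tested its accuracy at moderate $d$. Part (d) concerns the expectation of $\hat V$; a single run can miss a large residual on a rare coalition. Feature selection and regularization are not covered, and Section 3.2 does not treat trained deep networks.

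**Practical Prescription.** Equation (2.3) can be solved before any model evaluation, and shows how far $\pi$ is from uniform. If $m\min_sq_s$ is comfortably above one, use the weights $1/(mq_s-1)$. Otherwise use leverage score sampling. In either case $\hat V$ estimates the whole mean squared error. It costs $O(md^2)$ time, since a leave-one-out residual is the ordinary residual divided by one minus the leverage of that draw.

**Future Work.** The error law remains to be found for $m\le(1+o(1))d$ and for schemes that enumerate the extreme sizes.

---

# Supplementary Material

## A Proofs of the Main Results

### A.1 Notation and Symmetry

We write $x_j,w_j,h_j,r_j$ for the quantities attached to draw $j$, and omit the index for draw 1. The subscript $s$ always refers to a size, and $q(\cdot)$ is probability under the size distribution.

From Section A.3 on, $d$ is sufficiently large in terms of $c$. The letter $K$ denotes a power of $\log d$ whose exponent depends only on $c$ and may change between occurrences. An event is *overwhelming* if, for every fixed $D$, it fails with probability at most $m^{-D}$ once $d\ge d_0(c,D)$.

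A permutation $\sigma$ of the features acts on $\mathbb R^n$ by the orthogonal matrix $O_\sigma=Q^\top P_\sigma Q$, and $x_{\sigma S}=O_\sigma x_S$. We use three elementary facts.

- **(S1)** A vector fixed by all $O_\sigma$ with $\sigma S=S$ is a multiple of $x_S$. Indeed, its image under $Q$ sums to zero and is constant on $S$ and on $S^c$.
- **(S2)** A matrix $A$ commuting with all $O_\sigma$ is scalar. Indeed, $QAQ^\top$ is a combination of $I$ and $\mathbf 1\mathbf 1^\top$.
- **(S3)** If an event $\mathcal B$ is invariant under relabeling, then $\mathbb P(\mathcal B\mid S_j=S)$ depends only on $|S|$. It is therefore at most $\mathbb P(\mathcal B)/\min_sq_s$.

### A.2 The Exact Mean

**Proof of Theorem 2.1.** If $\sigma S=S$, the law of $W_SG^+x_S$ is invariant under $O_\sigma$. By (S1), its mean is a multiple of $x_S$. Taking the inner product with $x_S$ identifies the multiple:

$$
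\mathbb E[W_SG^+x_S]=\mathbb E[\ell_S]\,x_S .
$$

By symmetry, $\mathbb E[\ell_S]=n\hat\pi_s/\binom ds$. Multiplying by $y_S$ and summing over $S$ gives $\mathbb E\hat\beta=\sum_s\hat\pi_s\beta_s$.

For the last claim, the vectors $\beta_s$ can be prescribed independently by choosing $y_S=x_S^\top\beta_s$. Unbiasedness for all games is thus equivalent to $\hat\pi_s=1/n$ for all $s$. ∎

**Proof of Corollary 2.2.** By (2.2), for $j>3$,

$$
\phi_1^{(s)}-\phi_j^{(s)}=\frac{(s-1)(s-2)}{(d-2)(d-3)}.
$$

The coordinates sum to one, so $\phi_1^{(s)}=\frac1d+\frac{(s-1)(s-2)}{d(d-2)}$. Hence

$$
\tfrac12\big(\phi_1^{(s)}+\phi_1^{(d-s)}\big)=\frac{d-1}{2(d-2)}-\frac{t_s}{d(d-2)} .
$$

We have $\hat\pi_s=\hat\pi_{d-s}$, and $\sum_s\hat\pi_s=1$ because leverages sum to the rank of $G$. Since $\ell_S\le1$, also $\hat\pi_s\le mq^{\rm ker}_s/n$. Thus $\sum_s\hat\pi_st_s\le md/(2H)$, and Theorem 2.1 gives the claim. ∎

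### A.3 Tools for the Error Law

**Proof Sketch:** We use the leave-one-out method of high-dimensional regression (see, e.g., [ElK+13]). There are two obstacles.

1. The Gram matrix need not approximate its mean. For KernelSHAP with $m=O(d)$, only $n+O(n/\log d)$ draws have weight of order one or more. We bound its smallest eigenvalue by splitting the useful draws into two blocks.
2. The residual is an arbitrary function of the row, and may be supported on a single coalition. We therefore need estimates conditional on each fixed coalition. Symmetry supplies their means, and the Efron–Stein inequality controls their fluctuations.

Besides the scalar Chernoff, bounded differences and Efron–Stein inequalities [BLM13], we use two results.

**Imported Theorem A.1** ([ACW16, Theorem 3.1]). *Let $z$ be a uniformly random permutation of a fixed vector in $[0,1]^d$, and let $F$ be convex and $L$-Lipschitz. Then $\mathbb P(|F(z)-\mathbb EF(z)|\ge t)\le2\exp(-c_1t^2/L^2)$ for an absolute constant $c_1>0$.*

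**Imported Theorem A.2** (Matrix Chernoff [Tro12]). *Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $L$. Suppose $\mu_-I\preceq\mathbb EY\preceq\mu_+I$. Then*

$$
\mathbb P\big(\lambda_{\min}(Y)\le\mu_-/2\big)\le n\exp\big(-\mu_-/(8L)\big),\qquad \mathbb P(\|Y\|\ge t)\le n(3\mu_+/t)^{t/L}\quad(t\ge3\mu_+).
$$

**Lemma A.3.** *Let $S$ be uniform of size $s$, and let $A$ be a fixed matrix. Except with probability $2\exp(-\Omega(\log^2d))$,*

$$
\Big|\,\|Ax_S\|-\|A\|_F/\sqrt n\,\Big|\le\|A\|\,\frac{\log d}{\sqrt{\bar s}} .
$$

*Also, $\mathbb E_s(g^\top x_S)^4\le K\|g\|^4/(n\bar s)$ for every fixed vector $g$.*

*Proof.* The function $z\mapsto\sqrt{d/t_s}\,\|AQ^\top z\|$ is convex, with Lipschitz constant at most $L=\sqrt{2/\bar s}\,\|A\|$. Its second moment is $\|A\|_F^2/n$. By Theorem A.1 its standard deviation is $O(L)$, so its mean is within $O(L)$ of $\|A\|_F/\sqrt n$. The same theorem now gives the first claim.

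With $A=g^\top$, we get $(g^\top x_S)^2\le K\|g\|^2/\bar s$ outside an event of probability at most $d^{-2}$. Combine this with $\mathbb E_s(g^\top x_S)^2=\|g\|^2/n$ and $|g^\top x_S|\le\|g\|$. ∎

**Lemma A.4 (The weights).** *Put $M=d^{c/6}$ and $B=2/c$. For either weighting, $w_s$ is a nondecreasing function of $\bar s$, and the following hold with implied constants depending only on $c$.*

1. *$q_s\ge1/(nH)$ and $h_s\le nH/m$.*
2. *$m\,q(\bar s>M)\ge(1+c/2)n$. Also $w_s\le B$ for $\bar s\le M$, and $w_s\le Bd$ for all $s$.*
3. *$\delta=\frac mn\mathbb E[h(1-h)]\gtrsim1/\log d$.*
4. *$1/m\le\nu\lesssim H/M$. If $\max_sw_s\le B$, then $\nu\lesssim H^2/m$.*

*Proof.* The ratio $q_s/q_s^{\rm ker}$ is nondecreasing in $\bar s$. Therefore $\min_sq_s$ and $q(\bar s>M)$ are smallest for $q^{\rm ker}_s=\frac1{2H}(\frac1s+\frac1{d-s})$. This gives $q_s\ge2/(dH)\ge1/(nH)$ and

$$
q(\bar s\le M)\le c/6+o(1)\le c/4.
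$$

Both weightings have $m\ge(1+c)n$, and $(1+c)(1-c/4)\ge1+c/2$. This proves the first claims of parts 1 and 2. Next, $\mathbb E[h]=n/m$, so $\nu\ge\frac m{n^2}\mathbb E[h^2]\ge1/m$.

For corrected weights, $h_s=1/(mq_s)$, $w_s\le1/c$ and $\pi_s=1/n$. The remaining claims follow directly.

For standard weights, $w_s/\bar s$ is nonincreasing in $\bar s$. Since $q_sh_s=\theta(1-h_s)$,

$$
\pi_s=\frac{1-h_s}{\sum_{s'}(1-h_{s'})}. \tag{A.1}
$$

At a size maximizing $h_s$ we thus have $\pi_s\le1/n$, so $h_s=n\pi_s/(mq_s)\le nH/m$.

If $\bar s\le M$, monotonicity gives $n=m\mathbb E[h]\ge(1+c/2)nh_s$, that is, $w_s\le B$. Applying this at size one gives $w_s\le B\bar s$ for all $s$.

Now (A.1) gives $\pi_s\le(1+B)/M$. If all weights are at most $B$, it gives $\pi_s\le(1+B)/n$. Since $\sum_s1/\bar s\le2H$, part 4 follows.

Part 3 is immediate if all weights are at most $B$. Otherwise, let $s_*$ be the largest value of $\bar s$ with $w_s\le B$. From $m\mathbb E[h]=n$,

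$$
q(\bar s>s_*)\le\frac{1+1/B}{1+c}\le1-\frac c4.
$$

Because $\bar sq_s$ is nondecreasing in $\bar s$, we obtain $c/4\le q(\bar s\le s_*)\le2Hs_*q_{s_*}$. The sizes in $[s_*/2,s_*]$ therefore have total probability at least $s_*q_{s_*}/2\ge c/(16H)$. For these sizes,

$$
B\ge w_s\ge\frac{s}{s_*+1}\,w_{s_*+1}\ge B/4.
$$

So $h_s(1-h_s)\gtrsim1$ there, which proves part 3. ∎

The condition $\max_sw_s\le B$ holds if $\tau=0$, if $m\ge2nH$, or if the weights are corrected. This proves the statements about $\nu$ in Theorem 2.3.

### A.4 The Smallest Eigenvalue

**Lemma A.5.** *With overwhelming probability, $\sum_{j=3}^mw_jx_jx_j^\top\succeq I/K$.*

*Proof.* Suppose first that $m\ge n\log^3d$. Then $w_s\le2nH/m$. The mean of the sum is at least $I/2$, because $w_s\ge h_s$. Theorem A.2 gives the claim with failure probability $n\exp(-m/(32nH))$, which is at most $m^{-D}$ for large $d$.

Now suppose $m<n\log^3d$. In this range the event in Lemma A.3 is overwhelming.

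*Counting useful draws.* Put $w_*=\delta n/(4m)\ge1/K$. Call a draw *useful* if its size satisfies $\bar s>M$ and $w_s\ge w_*$. We have

$$
m\,\mathbb E[h+h(1-h)]=(1+\delta)n,\qquad h+h(1-h)\le\min(1,2w).
$$

Hence $m\,q(w_s\ge w_*)\ge(1+\delta/2)n$. Both conditions for usefulness are lower bounds on $\bar s$, so one implies the other. By Lemma A.4, the expected number of useful draws is at least $(1+\delta')n$, where $\delta'=\min(\delta,c)/2\gtrsim1/\log d$.

By the Chernoff bound, with overwhelming probability at least $(1+\delta'/2)n$ of the draws $3,\dots,m$ are useful. Condition on sizes for which this holds, and put

$$
k=\lceil n/\log^5d\rceil,\qquad N=\lfloor\delta'n/2\rfloor.
$$

Take disjoint blocks of $n-k$ and $N$ useful draws, with unweighted Gram matrices $G_1$ and $G_2$. It suffices to show $G_1+G_2\succeq I/K$.

*First block.* For each vector in this block, apply Lemma A.3 to the projection onto the orthogonal complement of the others. That projection has rank at least $k$. Since $\log d/\sqrt M=o(\sqrt{k/n})$, with overwhelming probability every vector has squared distance at least $k/(2n)$ from the span of the others.

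The vectors are then linearly independent. The sum of the reciprocals of the nonzero eigenvalues of $G_1$ equals the sum of the reciprocals of these squared distances [TV10, Lemma A.4]. It is therefore at most $2n^2/k$. So at most $k$ nonzero eigenvalues lie below $\kappa=k^2/(2n^2)\ge1/K$, and

$$
G_1\succeq\kappa(I-\Pi)
$$

for an orthogonal projection $\Pi$ of rank $2k$ determined by the first block.

*Second block.* Condition on the first block. By Lemma A.3, each matrix

$$
\Pi x_jx_j^\top\Pi\cdot\mathbb 1\{\|\Pi x_j\|^2\le4k/n\}
$$

has mean at least $\Pi/(2n)$. Theorem A.2 on the range of $\Pi$ gives $\Pi G_2\Pi\succeq\frac N{4n}\Pi$, except with probability $n\exp(-N/(64k))$. This event is overwhelming because $N/k\gtrsim\log^4d$. The upper tail in Theorem A.2 also gives $\|G_2\|\le\log^2d$ with overwhelming probability.

*Combining the blocks.* Let $u$ be a unit vector and put $\eta=(u^\top(G_1+G_2)u)^{1/2}$. Then $\|(I-\Pi)u\|\le\eta/\sqrt\kappa$, and

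$$
\sqrt{N/(4n)}\,\|\Pi u\|\le\|G_2^{1/2}\Pi u\|\le\|G_2^{1/2}u\|+\log d\,\|(I-\Pi)u\|\le K\eta .
$$

Thus $1\le\|\Pi u\|+\|(I-\Pi)u\|\le K\eta$. ∎

### A.5 Leave-One-Out Estimates

Put $\rho=m^{-2}$ and $R=(G+\rho I)^{-1}$. The ridge is a proof device and is removed at the end. Let $R_j$ and $R_{jk}$ be the same matrix with the indicated draws omitted. For draw 1, define

$$
a=x^\top R_1x,\qquad b=x^\top R_1^2x,\qquad \omega=\frac{w}{1+wa},
$$

and define $\omega_j$ similarly for draw $j$. The Sherman–Morrison formula and direct algebra give

$$
R=R_1-\omega R_1xx^\top R_1,\qquad wRx=\omega R_1x, \tag{A.2}
$$

$$
\omega-h=h\omega(1-a),\qquad \omega a-h=(1-h)\omega(a-1). \tag{A.3}
$$

By (S2), the numbers

$$
\bar a=\mathbb E[a\mid S_1]=\tfrac1n\mathbb E\operatorname{tr}R_1,\qquad \bar b=\mathbb E[b\mid S_1]=\tfrac1n\mathbb E\operatorname{tr}R_1^2
$$

do not depend on $S_1$. Taking expected traces of $RG$ and $R^2G$ gives

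$$
n-\rho\,\mathbb E\operatorname{tr}R=m\,\mathbb E[\omega a], \tag{A.4}
$$

$$
\mathbb E\operatorname{tr}(R-\rho R^2)=m\,\mathbb E[\omega(1-\omega a)b]. \tag{A.5}
$$

**Lemma A.6.** *With overwhelming probability, $\|R\|\le\|R_1\|\le\|R_{12}\|\le K$ and $h/K\le\omega\le Kh$.*

*Proof.* The norm bounds follow from Lemma A.5. Fix a value $K_0$ of $K$ for which they hold. Since

$$
\frac h{\max(1,a)}\le\omega\le\frac h{\min(1,a)},
$$

the lower bound on $\omega$ follows. If $w\le B$, then $\omega\le w\le(1+B)h$. If $w>B$, Lemma A.4 forces $\bar s>M$ and $m\le2nH$. It remains to show that $a\ge1/16$ with overwhelming probability in this case.

By (A.4) and Jensen's inequality conditional on $S_1$,

$$
n(1-K\rho)\le m\,\mathbb E\frac{w\bar a}{1+w\bar a}.
$$

If $\bar a\le1$, then $h-\frac{w\bar a}{1+w\bar a}\ge(1-\bar a)h(1-h)$, so the right side is at most $n-(1-\bar a)\delta n$. Hence $\bar a\ge1-K\rho/\delta\ge3/4$.

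Let $F=\frac1n\sum_i\min(\lambda_i(R_1),K_0)$. Since $\|R_1\|\le m^2$ always, $\mathbb EF\ge1/2$. By eigenvalue interlacing, replacing one draw changes $F$ by at most $K_0/n$. The bounded differences inequality gives $\frac1n\operatorname{tr}R_1\ge F\ge1/4$, except with probability $\exp(-n^2/(8mK_0^2))$.

Finally, apply Lemma A.3 to $A=R_1^{1/2}$, conditional on $R_1$. With overwhelming probability,

$$
\sqrt a\ge\tfrac12-\sqrt{K_0/M}\,\log d\ge\tfrac14 .\qquad∎
$$

**The Exceptional Event.** Let $\mathcal G$ be the event that the bounds of Lemma A.6 hold for every choice of omitted draws. It is overwhelming, invariant under relabeling, and contained in $\mathcal E$. In particular, $\mathbb P(\mathcal E)\ge1-m^{-10}$. Define

$$
e=R\sum_{j}w_jr_jx_j,\qquad e_1=R_1\sum_{j\ge2}w_jr_jx_j,\qquad \Sigma=\sum_jh_j^2r_j^2,\qquad V_0=\mathbb E\Sigma=\delta V.
$$

On the whole sample space, the resolvents have norm at most $m^2$ and $\omega_j\le w_j\le m^2h_j$. Hence $\|e\|^2,\|e_1\|^2\le m^9\Sigma$.

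Every integrand below has degree $k\in\{0,1,2\}$ in the residuals and is bounded by $m^{O(1)}\Sigma^{k/2}$. By (S3),

$$
\mathbb E[\Sigma\,\mathbb 1_{\mathcal G^c}]\le nH\,\mathbb P(\mathcal G^c)\,V_0.
$$

So $\mathcal G^c$ contributes at most $m^{-10}V_0^{k/2}$ to each expectation, uniformly over games. Since $\nu\ge1/m$, this is absorbed by the stated errors. We therefore use Lemma A.6 inside expectations without further comment.

**Lemma A.7.** *Put $\Delta=|a-1|+|b-1/\delta|$. For every coalition $S$, we have $\mathbb E[\Delta^2\mid S_1=S]\le K\nu$.*

*Proof. Fluctuations.* Fix a unit vector $u$. We have

$$
R_1=R_{12}-\omega'R_{12}x_2x_2^\top R_{12},\qquad \omega'=\frac{w_2}{1+w_2x_2^\top R_{12}x_2}.
$$

Since $R_{12}\succeq R_2$, we have $\omega'\le\omega_2\le Kh_2$ on $\mathcal G$. Expanding, for $l=1,2$,

$$
|u^\top(R_1^l-R_{12}^l)u|\le Kh_2\big((u^\top R_{12}x_2)^2+(u^\top R_{12}^2x_2)^2\big).
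$$

The vector $x_2$ is independent of $R_{12}$. The Efron–Stein inequality and the fourth moment bound in Lemma A.3 give

$$
\operatorname{Var}(u^\top R_1^lu)\le m\,\mathbb E\big(u^\top(R_1^l-R_{12}^l)u\big)^2\le\frac{Km}n\sum_s\frac{q_sh_s^2}{\bar s}=K\nu .
$$

Taking $u=x_S$ bounds the conditional variances of $a$ and $b$.

*Means.* By (A.3), (A.4) and $m\mathbb E[h]=n$,

$$
m\,\mathbb E[(1-h)\omega(a-1)]=-\rho\,\mathbb E\operatorname{tr}R.
$$

Splitting $a-1=(\bar a-1)+(a-\bar a)$ gives

$$
|\bar a-1|\;m\mathbb E[(1-h)\omega]\le Kn\rho+Km\,\mathbb E[h|a-\bar a|]\le Kn\sqrt\nu .
$$

The factor multiplying $|\bar a-1|$ is at least $\delta n/K$. Thus $|\bar a-1|\le K\sqrt\nu$.

By (A.3), $|\omega(1-\omega a)-h(1-h)|\le Kh|a-1|$ on $\mathcal G$. The right side of (A.5) is therefore $\delta n\bar b+O(Kn\sqrt\nu)$. By (A.2), the left side is

$$
n\bar a-\mathbb E[\omega b]-\rho\,\mathbb E\operatorname{tr}R^2=n\bar a+O(Kn/m).
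$$

Hence $|\bar b-1/\delta|\le K\sqrt\nu$. ∎

### A.6 Proof of Theorem 2.3

The definitions of $\pi$ and $\delta$ give $m\mathbb E[hyx]=\beta^\pi$ and $m\mathbb E[hxx^\top]=I$, and so

$$
\mathbb E[hrx]=0,\qquad m\,\mathbb E[h^2xx^\top]=(1-\delta)I,\qquad \|m\,\mathbb E[h^2rx]\|\le\sqrt{V_0}. \tag{A.6}
$$

The last bound follows from the middle identity by Cauchy–Schwarz. From (A.2),

$$
e-e_1=\omega\,(r-x^\top e_1)\,R_1x. \tag{A.7}
$$

If $g$ is a random vector independent of $S_1$, then Cauchy–Schwarz, Lemma A.7 and (A.6) give

$$
m\,\mathbb E\big[h^2|r|\,\Delta\,|x^\top g|\big]\le\big(m\mathbb E[h^2r^2\Delta^2]\big)^{1/2}\big(m\mathbb E[h^2(x^\top g)^2]\big)^{1/2}\le K\sqrt{\nu V_0\,\mathbb E\|g\|^2}. \tag{A.8}
$$

No assumption on $r$ is needed here, because Lemma A.7 holds for each coalition separately. Write $T=\mathbb E\|e_1\|^2$.

**Step 1: The mean.** Let $u$ be a unit vector. Since $R_1$ is independent of $S_1$ and $\mathbb E[hrx]=0$,

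$$
u^\top\mathbb Ee=m\,\mathbb E[\omega r\,x^\top R_1u]=m\,\mathbb E[(\omega-h)r\,x^\top R_1u].
$$

On $\mathcal G$, (A.3) gives $|\omega-h|\le Kh^2\Delta$. By (A.8),

$$
\|\mathbb Ee\|\le K\sqrt{\nu V_0}. \tag{A.9}
$$

**Step 2: The effect of one draw.** By (A.6) and (A.7), $\mathbb E\|e-e_1\|^2\le K(V_0+T)/m$. Together with (A.9) and $1/m\le\nu$, this gives

$$
\|\mathbb Ee_1\|\le K\sqrt{\nu(V_0+T)},\qquad \big|\mathbb E\|e\|^2-T\big|\le K\sqrt\nu\,(V_0+T). \tag{A.10}
$$

**Step 3: The second moment.** By (A.2), $\mathbb E\|e\|^2=m\mathbb E[\omega r\,x^\top R_1e]$. Substituting (A.7),

$$
\mathbb E\|e\|^2=m\,\mathbb E[\omega r\,x^\top R_1e_1]+m\,\mathbb E[\omega^2b\,r^2]-m\,\mathbb E[\omega^2b\,r\,x^\top e_1].
$$

As in Step 1, the first term is $O(K\sqrt\nu\,(V_0+T))$.

On $\mathcal G$ we have $|\omega^2b-h^2/\delta|\le Kh^2\Delta$. By Lemma A.7, the second term is $V_0/\delta+O(K\sqrt\nu\,V_0)$.

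By (A.8), the expectation in the third term, multiplied by $m$, equals

$$
\delta^{-1}\,m\mathbb E[h^2rx]^\top\mathbb Ee_1+O\big(K\sqrt\nu\,(V_0+T)\big).
$$

This is $O(K\sqrt\nu\,(V_0+T))$ by (A.6) and (A.10).

Combining these estimates with (A.10) gives $T=V+O(K\sqrt\nu)(V+T)$. Since $K\sqrt\nu\to0$,

$$
T=(1+O(K\sqrt\nu))V,\qquad \mathbb E\|e\|^2=(1+O(K\sqrt\nu))V. \tag{A.11}
$$

**Step 4: One direction.** Let $\|u\|\le1$ and $r_*^2=\max_S\bar s\,r_S^2$. By Efron–Stein and (A.7),

$$
\operatorname{Var}(u^\top e)\le Km\,\mathbb E\Big[h^2\big(r^2+(x^\top e_1)^2\big)(x^\top R_1u)^2\Big]\le K\nu\,(r_*^2+V). \tag{A.12}
$$

For the first summand, use $r^2\le r_*^2/\bar s$ and $\mathbb E_s[xx^\top]=I/n$. For the second, condition on the other draws and use Cauchy–Schwarz with the fourth moment bound of Lemma A.3.

**Step 5: Leave-one-out residuals.** By (A.6), (A.10) and (A.11),

$$
m\,\mathbb E[h^2(r-x^\top e_1)^2]=V_0-2m\mathbb E[h^2rx]^\top\mathbb Ee_1+(1-\delta)T=(1+O(K\sqrt\nu))V. \tag{A.13}
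$$

**Step 6: Removing the ridge.** On $\mathcal E$,

$$
\hat\beta-\beta^\pi=(I+\rho G^{-1})e,
$$

which is within $\|e\|/m$ of $e$. Likewise, $\hat\beta_{-1}-\beta^\pi$ is within $\|e_1\|/m$ of $e_1$. The complement of $\mathcal E$ lies in $\mathcal G^c$. Hence (A.9) and (A.11)–(A.13) hold for the unregularized errors conditional on $\mathcal E$, after enlarging $K$.

Recall that $Q$ is an isometry and $V_0\le V$. Part (a) is (A.9). Part (c) follows from (A.9) and (A.12), with $u$ the $i$-th row of $Q$. Part (d) is (A.13).

For (b), expand the square around $\phi^\pi$ and use (A.11). By (a), the cross term has absolute value at most

$$
2K\sqrt{\nu V}\,\|\phi^\pi-\phi^*\|\le K\sqrt\nu\,\big(\|\phi^\pi-\phi^*\|^2+V\big).\qquad∎
$$

## B Proofs of the Consequences

Since $\lambda=\alpha$, the residual has the form

$$
r_S=\sqrt{d/t_s}\;\tilde r(S),\qquad \tilde r(S)=v(S)-v(\emptyset)-\sum_{i\in S}\phi_i^\pi , \tag{B.1}
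$$

and $\tilde r(\emptyset)=\tilde r([d])=0$. For KernelSHAP, summing (3.1) over $s$ gives

$$
\vartheta\le\frac m{2dH}\le\vartheta+\frac14 . \tag{B.2}
$$

### B.1 The Phase Transition

**Proof of Theorem 3.1.** Implied constants may depend on the fixed game. Apply (2.2) with $i\le k<j$. The intersection of $T$ with the other relevant features is within $O(1/d)$, in total variation, of independent sampling with probability $p_s$. All irrelevant features receive the same value, and the coordinates sum to $v([d])-v(\emptyset)$. Uniformly in $s$, therefore,

$$
\phi_i^{(s)}=D_i(p_s)+O(1/d)\quad(i\le k),\qquad \phi_j^{(s)}=O(1/d)\quad(j>k).
$$

Thus $\tilde r(S)=O(1)$. Moreover, $\tilde r(S)=O(\bar s/d)$ unless the smaller of $S$ and $S^c$ meets $[k]$, which has probability at most $k\bar s/d$. By (B.1),

$$
\max_S\bar s\,r_S^2=O(1),\qquad \sigma_s^2=O(1/d).
$$

Lemma A.4 now gives $V=O(\max_sh_s/\delta)\le Kd/m$.

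By Theorem 2.3(c), $\mathbb E[(\hat\phi_i-\phi_i^\pi)^2\mid\mathcal E]\le K\nu\to0$. This proves the claim about LeverageSHAP and the standard deviation bound in part 3. It remains to evaluate $\phi_i^\pi$ for KernelSHAP.

If $\mu=0$, then (3.1) gives

$$
\sum_s\pi_sp_s(1-p_s)\le\frac m{2dH}\to0.
$$

Since $\pi_s=\pi_{d-s}$, the law of $p_s$ under $\pi$ converges to equal masses at $0$ and $1$. The limit of $\phi_i^\pi$ is $(D_i(0)+D_i(1))/2$, as claimed.

If $0<\mu<\infty$, then $\vartheta$ solves

$$
\frac1n\sum_s\frac1{\vartheta+p_s(1-p_s)}=\frac{2dH}m.
$$

As a function of $\vartheta>0$, the left side is decreasing and converges locally uniformly to the corresponding integral. That integral decreases strictly from $\infty$ to $0$. Hence $\vartheta\to\vartheta_\mu$, and part 2 follows by convergence of Riemann sums.

If $\mu=\infty$, then $\vartheta\sim m/(2d\log d)\to\infty$ by (B.2). Expanding (3.1) and using $\sum_s\pi_s=1$ gives, uniformly in $s$,

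$$
n\pi_s=1+\frac{1/6-p_s(1-p_s)+o(1)}{\vartheta}.
$$

Substitute this into $\phi_i^\pi-\phi_i^*=\sum_s(\pi_s-1/n)\phi_i^{(s)}$. By Theorem 2.3(a), replacing $\phi_i^\pi$ by $\mathbb E[\hat\phi_i\mid\mathcal E]$ costs at most $K\sqrt{\nu V}\le K\sqrt d/m$, which is $o(d\log d/m)$. ∎

**Proof of Corollary 3.2.** In part 1, $mq_s\ge2m/(dH)\ge1+c$, so the corrected weights are admissible. Here $\pi$ is uniform and $V\le\mathcal R/\delta$. Apply Theorem 2.3(a).

In part 2, whenever $|p_s-1/2|\le\sqrt{c/8}$,

$$
n\hat\pi_s\le mq_s\le\frac{1-c}{4p_s(1-p_s)}\le1-\frac c2.
$$

Hence $\sum_s|\hat\pi_s-1/n|\ge c'$. Fix a unit vector $u$, and take the game with $v(\emptyset)=v([d])=0$ and

$$
y_S=\operatorname{sign}(\hat\pi_s-1/n)\,x_S^\top u.
$$

It has $\mathcal R\le\sum_s\mathbb E_s[y_S^2]\le1$. By Theorem 2.1, its bias has norm $\sum_s|\hat\pi_s-1/n|$. ∎

### B.2 Comparison of Distributions

**Proof of Theorem 3.3.** Consider KernelSHAP, and put $g_s=p_s(1-p_s)$, so that $h_s=g_s/(g_s+\vartheta)$. By (A.1),

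$$
V=\frac{\sum_sg_s(g_s+\vartheta)^{-2}\sigma_s^2}{\frac1n\sum_s\vartheta(g_s+\vartheta)^{-2}} .
$$

The denominator is at most $1/\vartheta$. Using $g_s\ge\bar s/(2d)$ and comparing with an integral, it is also at most $4d/n$. The numerator is at least $(1+\vartheta)^{-2}\sum_sg_s\sigma_s^2$. Therefore

$$
V\gtrsim\frac1{1+\vartheta}\sum_sg_s\sigma_s^2. \tag{B.3}
$$

The function $\tilde r^2$ has multilinear degree at most $2k$. So $\mathbb E_s[\tilde r^2]$ is a polynomial in $s$ of degree at most $2k$, and it vanishes at $s=0$ and $s=d$. By (B.1), $\sigma_s^2=P(s)$ for a polynomial $P$ of degree at most $2k-2$.

Let $A=\max_{[1,n]}|P|$. Markov's inequality for polynomials gives $|P'|\le8k^2A/(n-1)$ on $[1,n]$. Thus $|P|\ge A/2$ on a subinterval of length $(n-1)/(16k^2)$. For $d\ge C_0k^2$, this subinterval contains at least $n/(32k^2)$ integers, and $P$ is nonnegative at each of them. Hence

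$$
\sum_s\sigma_s^2\ge\frac{An}{64k^2}.
$$

The sizes with $\bar s\le n/(256k^2)$ therefore carry at most half of $\sum_s\sigma_s^2$. All other sizes have $g_s\gtrsim k^{-2}$. Since $\sum_s\sigma_s^2\ge\mathcal R$, (B.2), (B.3) and Theorem 2.3(b) give

$$
\mathrm{MSE}_{\tau=1}\gtrsim\frac{\mathcal R}{k^2\,(1+m/(dH))}.
$$

By (2.4), $\mathrm{MSE}_{\tau=0}\lesssim d\mathcal R/m$. Comparing the two bounds proves the theorem. ∎

**Proof of Proposition 3.4.** Put $u=Q^\top\xi$, so that $\|u\|^2=n\varsigma^2$. Then

$$
y_S=\sqrt{d/t_s}\,\bar\xi\,(1-p_s)+\frac{x_S^\top u}s,\qquad \beta_s=\frac us.
$$

With $\chi=\sum_s\pi_s/s$, it follows that

$$
\sigma_s^2=\bar\xi^2\,\frac{d-s}{ds}+\varsigma^2\Big(\frac1s-\chi\Big)^2,\qquad \|\phi^\pi-\phi^*\|^2=n\varsigma^2\Big(\chi-\frac Hn\Big)^2 .
$$

Since $m\ge2nH$, we have $h_s\le nH/m\le1/2$. By (A.1), $n\pi_s\in[1/2,2]$ and $|n\pi_s-1|\le2nH/m$. Hence $\chi\asymp H/n$, and the squared bias is $O(\varsigma^2H^3/m)$. Also $\delta\asymp1$ and $h_s\asymp1/(mq_s)$, so

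$$
mV\asymp\sum_s\sigma_s^2/q_s.
$$

For $\tau=0,\frac12,1$, the factor $1/q_s$ has order $d$, $\sqrt{t_s}$ and $Ht_s/d$, respectively. Summing the first part of $\sigma_s^2$ against these gives $\bar\xi^2$ times $\Theta(d\log d)$, $\Theta(d)$ and $\Theta(d\log d)$.

For the second part, the inequality $(1/s-\chi)^2\le s^{-2}+\chi^2$ gives $\varsigma^2$ times $O(d)$, $O(\sqrt d)$ and $O(\log^3d)$. The term $s=1$ gives matching lower bounds in the first two cases. In the third case, the sizes $d/4\le s\le3d/4$ do so, because $1/s=o(\chi)$ there.

The squared bias is $O(V)$ in all three cases, and Theorem 2.3(b) completes the proof. ∎
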